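\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\e}{\mathrm{e}}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{A Short Proof of Convergence and Global Optimality for the
Smoothing Iterative Consensus-based Optimization Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the smoothing iterative consensus-based optimization (SICBO)
algorithm of Wei and Bian for continuous, possibly non-Lipschitz objective
functions. Their main theorem bounds the gap between the global minimum and
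the essential infimum of the objective at the consensus point. We give an
elementary proof in two steps. First, the length of each trajectory is at
most the initial diameter of the swarm times a finite random variable that
depends only on the noise. This yields almost sure exponential convergence.
Second, with positive probability the whole swarm starts, and therefore
stays, near any prescribed point in the support of the initial law. The proof
uses no derivatives, martingales or Laplace principle. It also gives a sharper
conclusion: the gap is zero for every inverse temperature whenever the support
contains the minimizer.

\medskip\noindent
\textbf{Keywords} Nonsmooth nonconvex optimization $\cdot$ Consensus-based
optimization $\cdot$ Smoothing method $\cdot$ Error estimate
\end{abstract}

\section{Introduction}

Objective functions that are neither convex nor differentiable are common in
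imaging and learning, and local descent methods need not find their global
minimizers. Consensus-based optimization (CBO), introduced by Pinnau et al.\
\cite{PTTM}, is a particle method for such problems that uses only function
values. Each particle drifts toward a Gibbs-weighted average of the swarm and
is perturbed in proportion to its distance from that average. Much of the
theory passes through the mean-field limit \cite{CCTT,CJLZ,FKR}.

For a fixed number of particles, Ha, Jin and Kim \cite{HJK20,HJK21} proved that
CBO with common noise converges to a random consensus point $x_\infty$, and
they estimated $\essinf f(x_\infty)$ for objectives $f$ of class $C^2$. Wei and
Bian \cite{WB} extended this estimate to the problem
\begin{equation}\label{problem}
\min_{x\in\R^d}f(x),
\end{equation}
where $f:\R^d\to[0,\infty)$ is continuous and has a unique global minimizer
$x^*$. Their SICBO algorithm computes the weights from smooth approximations
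of $f$. Their main result \cite[Theorem 5]{WB} states that, under an inequality
linking the parameters and the initial law,
\[
\essinf f(x_\infty)\le f(x^*)+E(\beta),\qquad \lim_{\beta\to\infty}E(\beta)=0,
\]
where $\beta$ is the inverse temperature.

The proofs of \cite[Theorem 3.2]{HJK21} and \cite[Theorem 5]{WB} bound the loss
in the expected Gibbs weight at each iteration by a second-order expansion.
They then sum the losses and apply the Laplace principle. A variant without the
last step is in \cite[Appendix A]{HJK21}. Later work also tracks the expected
Gibbs weight. Wei, Wu and Bian \cite{WWB} do so for a related algorithm and
Lipschitz objectives, and Herty, Huang and Kouhkouh \cite{HHK} do so for
$C^{1,1}$ objectives in Hilbert spaces.

We show that this computation can be omitted. An upper bound on an essential
infimum requires only one event of positive probability. We use the event that
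all particles start in a small ball and that one series built from the noise is
not too large. The contributions are the following.
\begin{itemize}
\item We derive the existence of $x_\infty$ and almost sure exponential
convergence from one pathwise estimate, with no moment condition on the initial
data (Lemma \ref{lem} and Theorem \ref{th-conv}).
\item We prove that $\essinf f(x_\infty)$ is at most the infimum of $f$ on the
support of the initial law. No condition is placed on $\beta$, the smoothing or
the initial spread (Theorem \ref{th-main}). To our knowledge this statement is
new.
\item We deduce the theorem of Wei and Bian and its corollary in a few lines
each (Theorem \ref{th-WB} and Corollary \ref{cor}).
\end{itemize}

The ingredients of the first step are known. The product formula
\eqref{product} is from \cite{HJK20,HJK21}. Ko et al.\ \cite{KHJK} bounded the
increments by the diameter of the swarm, and \cite{WB} uses the same bound.
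Summing expectations to obtain absolute convergence or an almost sure rate
appears in \cite[Section 4]{WWB} and \cite[Theorem 3.4]{HHK}. The closest
precedent we know for the second step is due to Byeon, Ha and Won
\cite[Theorem 1.1(3)]{BHW}. They exploit a favorable initial sample in a variant
of CBO that follows the best particle. There the best value never increases, so
one well-placed particle suffices. SICBO lacks this monotonicity, and we
localize the whole swarm instead.

Sections \ref{sec2} and \ref{sec3} fix the notation and recall the algorithm.
Section \ref{sec4} proves the pathwise estimate, and Section \ref{sec5} derives
convergence and the error bounds. Section \ref{sec6} gives two examples that
mark the limits of these results, and Section \ref{sec7} concludes.

\section{Notations and preliminaries}\label{sec2}

\textbf{Notations}: We write $\|\cdot\|_1$ for the $\ell_1$ norm and
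$B(z,\rho)=\{x\in\R^d:\|x-z\|_1\le\rho\}$. For a real random variable $Y$,
\[
\essinf Y=\inf\{c\in\R:\Prob(Y\le c)>0\}.
\]
The support of a random vector $X$ in $\R^d$ is the set of points $z$ such that
$\Prob(X\in B(z,\rho))>0$ for all $\rho>0$. Its complement is covered by
countably many balls of probability zero, so $X$ lies in its support almost
surely (a.s.).

In \cite[Definition 3]{WB}, a smoothing function
$\tilde f:\R^d\times(0,\bar\mu]\to\R$ is a differentiable approximation with
$\tilde f(z,\mu)\to f(x)$ as $z\to x$ and $\mu\downarrow0$. On a given bounded
set it satisfies $|\nabla_\mu\tilde f|\le\kappa\mu^{-q}$ and
$\|\nabla^2_{xx}\tilde f\|\le\nu\mu^{-q-1}$. We need none of these properties.
Below, each $\tilde f(\cdot,\mu)$ is any real-valued Borel function. The
constants $\kappa,\nu>0$ and $q\in[0,1)$ are arbitrary and fixed, and serve only
to state the hypotheses of \cite{WB}.

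\section{Smoothing iterative CBO algorithm}\label{sec3}

The inputs of the SICBO algorithm \cite{WB} for \eqref{problem} are points
$x^{1,0},\dots,x^{N,0}\in\R^d$, parameters $\beta,\gamma>0$ and $\zeta\ge0$, and
a sequence $\{\mu_k\}$ in $(0,\bar\mu]$. For $k=0,1,\dots$ it computes
\begin{align}
\bar x^{\star,k}&=\frac{\sum_{j=1}^N x^{j,k}\,\e^{-\beta\tilde f(x^{j,k},\mu_k)}}
{\sum_{j=1}^N\e^{-\beta\tilde f(x^{j,k},\mu_k)}},\label{mean}\\
x^{i,k+1}_l&=x^{i,k}_l-(\gamma+\eta^k_l)\bigl(x^{i,k}_l-\bar x^{\star,k}_l\bigr),
\qquad 1\le i\le N,\quad 1\le l\le d.\label{update}
\end{align}
The variables $\eta_l^k$ are i.i.d.\ with mean $0$ and variance $\zeta^2$, and
the noise is independent of the initial points. We make two assumptions.

\begin{assumption}\label{A1}
$r:=\sqrt{(1-\gamma)^2+\zeta^2}<1$.
\end{assumption}

\begin{assumption}\label{A2}
The points $x^{1,0},\dots,x^{N,0}$ are independent copies of a random vector
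$x_{in}$.
\end{assumption}

In \cite{WB} the noise is also Gaussian and $x_{in}$ has a density. We use
neither property, nor the uniqueness of $x^*$.

\section{Global consensus}\label{sec4}

One series controls both the distances between particles and the lengths of
their trajectories. Under Assumption \ref{A1}, fix any $\lambda\in(r,1)$ and set
\[
R:=\max_{i,j}\|x^{i,0}-x^{j,0}\|_1,\qquad
P_l^k:=\prod_{n=0}^{k-1}|1-\gamma-\eta_l^n|\quad(P_l^0:=1),
\]
\[
S:=\sum_{k=0}^\infty\lambda^{-k}\sum_{l=1}^d
\bigl(1+|\gamma+\eta_l^k|\bigr)P_l^k .
\]
Since $S$ is a function of the noise alone, it is independent of the initial
points.

\begin{lemma}\label{lem}
Under Assumption \ref{A1}, $\E[S]<\infty$, and for all $i,j$ and $k\ge0$,
\begin{equation}\label{key}
\|x^{i,k}-x^{j,k}\|_1\le RS\lambda^k,\qquad
\sum_{n=k}^\infty\|x^{i,n+1}-x^{i,n}\|_1\le RS\lambda^k\qquad\text{a.s.}
\end{equation}
\end{lemma}

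\begin{proof}
The Cauchy--Schwarz inequality gives $\E|1-\gamma-\eta_l^n|\le r$ and
$\E|\gamma+\eta_l^k|\le\gamma+\zeta$. By independence and monotone convergence,
\[
\E[S]\le d(1+\gamma+\zeta)\sum_{k=0}^\infty(r/\lambda)^k<\infty .
\]
When we subtract the updates \eqref{update} of particles $i$ and $j$, the
average cancels and the difference is multiplied by $1-\gamma-\eta_l^k$. Hence
\begin{equation}\label{product}
|x_l^{i,k}-x_l^{j,k}|=P_l^k\,|x_l^{i,0}-x_l^{j,0}|\le RP_l^k .
\end{equation}
Summing over $l$ gives the first bound. By \eqref{mean}, $\bar x^{\star,n}$ is a
convex combination of the points $x^{j,n}$, so \eqref{product} also gives
\[
|x_l^{i,n+1}-x_l^{i,n}|=|\gamma+\eta_l^n|\,|x_l^{i,n}-\bar x_l^{\star,n}|
\le R\,|\gamma+\eta_l^n|\,P_l^n .
\]
The second bound follows by summing over $l$ and $n\ge k$, since
$1\le\lambda^{k}\lambda^{-n}$ for these $n$.
\end{proof}

\section{Convergence analysis and error estimation}\label{sec5}

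\subsection{Convergence analysis}

\begin{theorem}\label{th-conv}
Under Assumption \ref{A1}, there is a random vector $x_\infty$ such that, for
all $i$ and $k\ge0$,
\begin{equation}\label{rate}
\|x_\infty-x^{i,k}\|_1\le RS\lambda^k\qquad\text{a.s.}
\end{equation}
Thus every particle converges to $x_\infty$ exponentially fast a.s., and also in
expectation if $\E[R]<\infty$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem}, $S<\infty$ a.s. The second bound in \eqref{key} shows that
each sequence $\{x^{i,k}\}_k$ is Cauchy and that its limit is within
$RS\lambda^k$ of $x^{i,k}$. The first bound shows that the $N$ limits coincide.
Finally, $\E[RS]=\E[R]\,\E[S]$ by independence.
\end{proof}

\begin{remark}
Theorem \ref{th-conv} contains \cite[Theorems 3 and 4(ii)]{WB}. The rate there
is $\e^{-\alpha k/2}$ with $0<\alpha<1-r^2$, and we may take
$\lambda=\e^{-\alpha/2}$ because $r^2\le\e^{r^2-1}<\e^{-\alpha}$. For the rate in
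expectation stated in \cite[Theorem 4(i)]{WB}, see Example \ref{ex2}.
\end{remark}

\subsection{Error estimate}

Let $K$ be the support of $x_{in}$, and put $f_{in}:=\inf_{z\in K}f(z)$.

\begin{theorem}\label{th-main}
Under Assumptions \ref{A1} and \ref{A2}, for every $\beta>0$ and every sequence
$\{\mu_k\}$,
\begin{equation}\label{main}
\essinf f(x_\infty)\le f_{in}\le
-\frac1\beta\log\E\bigl[\e^{-\beta f(x_{in})}\bigr].
\end{equation}
In particular, $\essinf f(x_\infty)=f(x^*)$ if $x^*\in K$.
\end{theorem}

\begin{proof}
Let $z\in K$ and $\delta>0$. By continuity there is $t>0$ such that
$f\le f(z)+\delta$ on $B(z,t)$. Choose $M>0$ with $\Prob(S\le M)>0$, and put
$\rho=t/(2M+1)$. If $S\le M$ and all initial points lie in $B(z,\rho)$, then
$R\le2\rho$, and \eqref{rate} with $k=0$ gives
\[
\|x_\infty-z\|_1\le\|x_\infty-x^{1,0}\|_1+\|x^{1,0}-z\|_1\le2\rho M+\rho=t .
\]
Since $S,x^{1,0},\dots,x^{N,0}$ are independent and $z\in K$,
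\begin{equation}\label{prob}
\Prob\bigl(f(x_\infty)\le f(z)+\delta\bigr)\ge
\Prob(S\le M)\,\Prob\bigl(x_{in}\in B(z,\rho)\bigr)^N>0 .
\end{equation}
Therefore $\essinf f(x_\infty)\le f(z)+\delta$. As $z$ and $\delta$ were
arbitrary, the first inequality follows. The second holds because
$f(x_{in})\ge f_{in}$ a.s.
\end{proof}

To state the theorem of Wei and Bian, we recall their remaining assumption and
notation.

\begin{assumption}\label{A3}
The sequence $\{\mu_k\}$ is non-increasing and tends to $0$, and there are
constants $\theta,\tau$ with
\[
\sum_{k=0}^\infty\mu_{k+1}^{-q}(\mu_k-\mu_{k+1})\le\mu_0\theta,\qquad
\sum_{k=0}^\infty\e^{-(1-r^2)k}\mu_k^{-1-q}\le\tau .
\]
\end{assumption}

Both sums are positive, so $\theta,\tau>0$. Put
$\tilde f_m:=f(x^*)-\kappa\bar\mu^{1-q}$ and
$\mathcal D_l:=\max_i|x_l^{i,0}-\frac1N\sum_jx_l^{j,0}|^2$. For
$\epsilon\in(0,1)$ define
\[
E_1(\beta):=-\frac1\beta\log\E\bigl[\e^{-\beta f(x_{in})}\bigr]-f(x^*)
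-\frac{\log\epsilon}{\beta},\qquad
E_2(\beta):=\frac{|\log(\mu_0\theta\kappa\beta)|}{\beta}.
\]
The function $E_1$ is the error term constructed in \cite{WB}. We add $E_2$ so
that the limit below holds for every initial law.

\begin{theorem}[{Wei and Bian \cite[Theorem 5]{WB}}]\label{th-WB}
Let Assumptions \ref{A1}--\ref{A3} hold, and suppose that for some
$\epsilon\in(0,\e^{-\beta\kappa\mu_0^{1-q}})$,
\begin{equation}\label{cond}
\bigl(\e^{-\beta\kappa\mu_0^{1-q}}-\epsilon\bigr)
\E\bigl[\e^{-\beta f(x_{in})}\bigr]\ge
\beta\e^{-\beta\tilde f_m}\Bigl(\mu_0\theta\kappa+
2\tau\nu\sqrt{(1+r^2)(\gamma^2+\zeta^2)}\sum_{l=1}^d\E[\mathcal D_l]\Bigr).
\end{equation}
Then, with $E:=\min\{E_1,E_2\}$,
\[
\essinf f(x_\infty)\le f(x^*)+E(\beta)\qquad\text{and}\qquad
\lim_{\beta\to\infty}E(\beta)=0 .
\]
\end{theorem}

\begin{proof}
The bound with $E_1$ follows from \eqref{main} and $\epsilon<1$. Since
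$\tilde f_m\le f(x^*)$, condition \eqref{cond} implies
$\E[\e^{-\beta f(x_{in})}]\ge\mu_0\theta\kappa\beta\,\e^{-\beta f(x^*)}$.
Inserting this in \eqref{main} gives the bound with $E_2$. Finally, $E_1\ge0$
because $f\ge f(x^*)$, so $0\le E(\beta)\le E_2(\beta)\to0$.
\end{proof}

\begin{remark}\label{rem-limit}
As noted in \cite{WB}, condition \eqref{cond} fails for large $\beta$ when the
other data are fixed. The limit in Theorem \ref{th-WB} therefore does not by
itself make the error small. Theorem \ref{th-main} has no such restriction.
Moreover, for every $c>f_{in}$ we have $\Prob(f(x_{in})\le c)>0$ and
\[
\Prob(f(x_{in})\le c)\,\e^{-\beta c}\le
\E\bigl[\e^{-\beta f(x_{in})}\bigr]\le\e^{-\beta f_{in}},
\]
so $E_1(\beta)\to f_{in}-f(x^*)$. Hence, whenever $E_1(\beta)\to0$, Theorem
\ref{th-main} shows that the error is zero for every $\beta$.
\end{remark}

We next recover \cite[Corollary 1]{WB}, with $\beta$, $\gamma$ and $\zeta$
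prescribed in advance.

\begin{corollary}\label{cor}
Let $\delta,\beta>0$ and let Assumption \ref{A1} hold. There exist $\epsilon$,
$\{\mu_k\}$ and a random vector $x_{in}$ with a density for which the hypotheses
of Theorem \ref{th-WB} hold and $E(\beta)\le E_1(\beta)\le\delta$.
\end{corollary}

\begin{proof}
Take $\epsilon=\e^{-\beta\delta/2}$ and $\mu_k=\mu_0\sigma^k$, where
$\sigma\in(0,1)$ and $\sigma^{1+q}>\e^{-(1-r^2)}$. Both sums in Assumption
\ref{A3} are convergent geometric series. Define $\mu_0\theta$ and $\tau$ to be
their values, so that $\mu_0\theta$ is a constant multiple of $\mu_0^{1-q}$. We
can then fix $\mu_0\in(0,\bar\mu]$ so small that
\[
\bigl(\e^{-\beta\kappa\mu_0^{1-q}}-\epsilon\bigr)\e^{-\beta f(x^*)}>
\beta\e^{-\beta\tilde f_m}\mu_0\theta\kappa .
\]
Let $x_{in}$ be uniform on $B(x^*,\rho)$. As $\rho\to0$, we have
$\E[\e^{-\beta f(x_{in})}]\to\e^{-\beta f(x^*)}$ and
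$\E[\mathcal D_l]\le4\rho^2\to0$. Thus \eqref{cond} holds for all small $\rho$,
and $E_1(\beta)\to\delta/2$ as $\rho\to0$.
\end{proof}

\begin{remark}
The proof in \cite{WB} applies the derivative bounds for $\tilde f$ on a single
bounded set containing almost all trajectories. Almost sure convergence provides
only a set that depends on the sample path. The argument above needs no such
set. It also allows $\tilde f(\cdot,\mu)=f$, which is the algorithm of
\cite{HJK21}. In \cite[Theorem 3.2]{HJK21} the initial density is continuous and
positive at $x^*$, so the error estimated there is in fact zero.
\end{remark}

\begin{remark}
An essential infimum describes the best runs of the algorithm, not a typical
run. Indeed, our proof uses \eqref{mean} only as a convex combination, and the
lower bound in \eqref{prob} may be exponentially small in $N$. For concentrated
initial data it says more. Given $p\in(0,1)$, take $z=x^*$ and $M=\E[S]/p$. If
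$x_{in}$ is supported in the corresponding ball $B(x^*,\rho)$, then \eqref{prob}
and Markov's inequality give $f(x_\infty)\le f(x^*)+\delta$ with probability at
least $1-p$.
\end{remark}

\section{Examples}\label{sec6}

\begin{example}\label{ex1}
The first inequality in \eqref{main} can be an equality with $f_{in}>f(x^*)$.
Let $d=1$, $f(x)=|x|$, $\zeta=0$ and $0<\gamma\le1$, and let $x_{in}$ be uniform
on $[1,2]$. Each update is a convex combination, so $x_\infty\in[1,2]$ and
$\essinf f(x_\infty)=f_{in}=1$, while $f(x^*)=0$. By Remark \ref{rem-limit},
$E_1(\beta)\to1$. Absolute continuity of the initial law thus does not suffice
for the limit $E_1(\beta)\to0$ used in \cite{WB}. This is why $E_2$ appears in
Theorem \ref{th-WB}.
\end{example}

\begin{example}\label{ex2}
The rate in expectation in Theorem \ref{th-conv} cannot be replaced by the rate
$(1-\gamma)^k$ stated in \cite[Theorem 4(i)]{WB}. Let $d=1$, $N=2$, $\gamma=1$
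and $0<\zeta<1$, with Gaussian noise and $x_{in}$ uniform on $[0,1]$. That rate
would force $x^{1,k}=x^{2,k}=x_\infty$ a.s.\ for $k\ge1$. However,
\eqref{product} gives
$|x^{1,k}-x^{2,k}|=|x^{1,0}-x^{2,0}|\prod_{n<k}|\eta_1^n|>0$ a.s. This does not
affect the error estimate.
\end{example}

\section{Conclusions}\label{sec7}

We have derived the convergence of the SICBO algorithm and the error estimate of
Wei and Bian from one bound on the length of the trajectories. Continuity is the
only regularity of the objective that enters, and the error vanishes when the
minimizer lies in the support of the initial law. The proof also shows that
this estimate does not depend on the Gibbs weights. Explaining the high success
rates observed in \cite{WB} for widely spread initial data will require an
argument that uses them.

\end{document}
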